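# Screening $\ell_1$-Regularized Ising Models Beyond Disjoint Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuang, Geng and Page gave a necessary and sufficient condition for the $\ell_1$-regularized Ising estimate to split into disjoint blocks. We extend their theorem to every structure whose connected components are either complete or of treewidth at most $k$. A single convex program of size $p^{O(k+1)}$, built from the second empirical moments, has such a structure if and only if the estimate does. No assumption is made on the data, the degrees or the interaction strengths. As a consequence, each component of the estimate that has bounded treewidth can be computed in polynomial time, however many variables it contains and without knowing its graph. We also show that the extension is maximal: efficient screening for any other hereditary class of decomposable structures is #P-hard.

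## 1 Introduction

A screening rule locates zeros of a sparse estimator before the estimator is computed. For the graphical lasso, Witten et al. [2011] and Mazumder and Hastie [2012] showed that thresholding the sample covariance yields the connected components of the solution. Kuang et al. [2017] proved the corresponding theorem for Ising models, where it matters more because the likelihood is intractable. Vu [2018] traced such rules to sign symmetry and extended them to many other estimators.

These rules see nothing inside a connected component. They cannot tell a star on $p$ nodes from a complete graph, although inference is easy on the first and hard on the second. Table 1 lists the finer results known to us. The earlier ones concern Gaussian models and require the thresholded graph itself to be simple.

Table 1: Structures identified by exact screening

| | Gaussian models | Ising models |
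|---|---|---|
| Disjoint blocks | Witten et al. 2011, Mazumder and Hastie 2012 | Kuang et al. 2017, Vu 2018 |
| Forests or bridges | Fattahi and Sojoudi 2019 (under extra conditions), Wang et al. 2023 (under sign constraints) | Theorem 2 (forests) |
| Treewidth $k$ | | Theorems 1 and 3 |

A search over candidate graphs is unpromising, since finding the most likely model of treewidth two is already NP-hard [Srebro, 2001]. The algorithm of Narasimhan and Bilmes [2004] assumes that the sampling distribution has bounded treewidth, and it does not compute a penalized estimator. We therefore ask: *which structures of the $\ell_1$-regularized Ising estimate can be screened efficiently, on arbitrary data?* For decomposable structures we give a complete answer.

- **A necessary and sufficient rule.** One convex surrogate decides simultaneously, for all graphs whose components are complete or of treewidth at most $k$, whether the estimate is supported on the graph (Theorem 1). The theorem of Kuang et al. is the case in which all components are complete. For forests the rule has a closed form (Theorem 2).
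- **An algorithm.** For each block, we either compute the estimate or certify that its treewidth exceeds $k$. For fixed $k$, the time is polynomial in the input length, $1/\lambda$ and the number of bits of accuracy (Theorem 3).
- **A matching lower bound.** For every other hereditary class of decomposable structures, screening is #P-hard (Theorem 4). Two blocks that share one node already suffice for hardness.

The main text states and interprets the results. All proofs are in the supplement.

## 2 Notation and Background

### 2.1 Ising Models

Let $V=\{1,\dots,p\}$, and let $x^{(1)},\dots,x^{(n)}\in\{-1,1\}^p$ be any dataset. Its second empirical moments are $S_{ij}=\frac1n\sum_t x_i^{(t)}x_j^{(t)}$. We treat $S$ and the parameter $\theta$ as vectors indexed by unordered pairs of distinct nodes. The Ising model is
$$\mathrm P_\theta(x)=\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j-A(\theta)\Big),$$
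where $A$ is the log-partition function. Its moments $M_{ij}(\theta)=\mathbb E_\theta X_iX_j$ form the gradient of $A$. For $\lambda>0$, the estimate $\hat\theta$ is the unique minimizer of
$$f(\theta)=A(\theta)-\langle S,\theta\rangle+\lambda\|\theta\|_1. \tag{1}$$

### 2.2 Blockwise and Decomposable Solutions

The graph $G(\theta)$ has an edge $ij$ when $\theta_{ij}\ne0$. We say that $\theta$ is *supported on* $G$ if $G(\theta)\subseteq G$. It is *blockwise* with respect to a partition of $V$ if no edge joins different parts. Theorem 1 of Kuang et al. [2017] states that $\hat\theta$ is blockwise if and only if
$$|S_{ij}|\le\lambda\quad\text{for all $i,j$ in different parts.} \tag{2}$$
Equivalently, $G(\hat\theta)$ has the same components as the *threshold graph* $\{ij:|S_{ij}|>\lambda\}$.

Allowing blocks to overlap along a junction tree gives the chordal, or *decomposable*, graphs. A graph has *treewidth* at most $k$ if it is a subgraph of a chordal graph whose cliques have at most $k+1$ nodes.

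**Definition 1.** $\mathcal G_k$ is the class of graphs in which every connected component is complete or has treewidth at most $k$.

Thus (2) is a screening rule for $\mathcal G_0$.

### 2.3 A Flow Surrogate

Fix $k\ge0$ and put $m=k+2$. Let $\mathcal F$ be the family of subsets of $V$ with at most $m$ elements, including $\emptyset$. Let $\mathbb L$ be the polytope of *pseudomarginals*: families $\mu=(\mu_B)_{B\in\mathcal F}$ of distributions on $\{-1,1\}^B$ that are consistent under marginalization. Write $h_\mu(B)$ for the entropy of $\mu_B$.

We make $\mathcal F$ into a network, with an arc $(B,i)$ from $B$ to $B\cup\{i\}$ whenever $i\notin B$ and $|B|<m$. For $\phi:\mathcal F\to\mathbb R$, put
$$(D\phi)_{B,i}=\phi(B\cup\{i\})-\phi(B).$$
In particular, $(Dh_\mu)_{B,i}$ is the conditional entropy of $X_i$ given $X_B$.

A *unit flow to* $j\in V$ is a real vector $g$ on the arcs such that
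$$\langle g,D\phi\rangle=\phi(\{j\})-\phi(\emptyset)\quad\text{for all }\phi. \tag{3}$$
These are the usual conservation equations, with negative entries representing flow against an arc. Let $\mathcal W$ be the set of capacities $w\ge0$ such that, for each $j\in V$, some unit flow $g^j$ to $j$ satisfies $g^j\le w$. The $p$ flows do not compete for capacity, and backward flow is free. Define
$$\tilde H(\mu)=\min_{w\in\mathcal W}\langle w,Dh_\mu\rangle,\qquad \tilde A(\theta)=\max_{\mu\in\mathbb L}\Big\{\sum_{i<j}\theta_{ij}\mathbb E_\mu X_iX_j+\tilde H(\mu)\Big\}. \tag{4}$$
The first problem is a linear program and the second is a concave maximization. Both have $p^{O(k+1)}$ variables and constraints. The *screening estimate* $\tilde\theta$ is the minimizer of least Euclidean norm of the convex function
$$\tilde f(\theta)=\tilde A(\theta)-\langle S,\theta\rangle+\lambda\|\theta\|_1. \tag{5}$$

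Several ingredients come from earlier work. Surrogate likelihoods were studied by Wainwright [2006]. Globerson and Jaakkola [2007] and Risteski [2016] bound $A$ using conditional entropies of pseudomarginals. The set $\mathcal W$ is the flow relaxation of a directed Steiner tree problem [Wong, 1984]. Closest to (4), Im et al. [2025] use flows between subsets to bound the size of database queries. Their flows use conditioning sets of size at most one, and they treat larger sets through a prescribed order of the variables. What we need, and prove, is that (4) bounds $A$ from above and is exact for *all* graphs of small treewidth at once, with no order prescribed.

## 3 The Screening Rule

### 3.1 Main Results

**Theorem 1.** Let the dataset, $\lambda>0$ and $k\ge0$ be arbitrary. For every $G\in\mathcal G_k$,
$$\hat\theta\text{ is supported on }G\iff\tilde\theta\text{ is supported on }G.$$
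When this holds, $\hat\theta$ and $\tilde\theta$ coincide on each component of $G$ of treewidth at most $k$. When all components of $G$ are complete, both sides are equivalent to (2).

The same proof applies at $\lambda=0$ whenever $\hat\theta$ exists.

The vector $\tilde\theta$ does not depend on $G$. A single candidate of small treewidth could be tested by fitting it and checking optimality, but there are exponentially many candidates. Theorem 1 handles them all with one computation, as the threshold graph does for all partitions.

The surrogate remains accurate when $\hat\theta$ is only close to having small treewidth.

**Corollary 1.** For every graph $G$ of treewidth at most $k+1$,
$$\mathrm{KL}(\mathrm P_{\hat\theta}\,\|\,\mathrm P_{\tilde\theta})\le f(\tilde\theta)-f(\hat\theta)\le2\sum_{ij\notin G}|\hat\theta_{ij}|.$$

### 3.2 Forests

For treewidth one, a soft-thresholded version of the construction of Chow and Liu [1968] replaces the convex program. Let $R_{ij}=\operatorname{sign}(S_{ij})\max(|S_{ij}|-\lambda,0)$. Let $T$ be any maximum-weight spanning forest of the threshold graph, with weights $|R_{ij}|$. Let $\Pi_{ij}$ be the product of $R$ along the path from $i$ to $j$ in $T$, or zero if there is no such path.

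**Theorem 2.** $G(\hat\theta)$ is a forest if and only if
$$|S_{ij}-\Pi_{ij}|\le\lambda\quad\text{for all }i\ne j. \tag{6}$$
In that case $G(\hat\theta)=T$, and $\hat\theta_{ij}=\operatorname{artanh}R_{ij}$ on its edges.

Given $S$, this test takes $O(p^2)$ arithmetic operations. The example in A.6 has a star as its solution although its threshold graph is complete. At a *larger* value of $\lambda$, its solution contains a clique on $p-1$ nodes. So neither thresholding nor following the regularization path keeps the computation within small treewidth.

### 3.3 Computation

In general $\hat\theta$ is irrational, so an algorithm needs a tolerance. We allow the tolerance to be exponentially small.

**Definition 2.** An *efficient screening rule* for a class $\mathcal G$ takes the moments $S$ of a dataset and rationals $\lambda>0$ and $\epsilon\in(0,1]$, all written in binary. In time polynomial in the input length $L$ and $1/\lambda$, it returns a graph $G_0$ such that, for every $G\in\mathcal G$ on $V$:

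1. if $\hat\theta$ is supported on $G$, then $G_0\subseteq G$;
2. if $G_0\subseteq G$, then $|\hat\theta_{ij}|\le\epsilon$ for all $ij\notin G$.

---

**Algorithm 1** Screening for $\mathcal G_k$

1. Split $V$ into the components of the threshold graph. Run steps 2–6 on each component $C$ with $|C|\ge2$, with $f$ and $\tilde f$ defined on $C$.
2. Set $r=\lceil|C|/\lambda\rceil$, $\sigma=8^{-r}$ and $\delta=\sigma^2\epsilon/(8|C|)$.
3. Find $\theta'$ with $\tilde f(\theta')\le\min\tilde f+\sigma\delta^2/2$.
4. Obtain $\theta''$ by setting to zero the entries of $\theta'$ of magnitude at most $\delta$.
5. If $G(\theta'')$ has treewidth at most $k$, estimate $\rho=\operatorname{dist}(0,\partial f(\theta''))$ within $\sigma\epsilon/4$, and accept $C$ if the estimate is at most $\sigma\epsilon/2$. In all other cases reject $C$.
6. Let $G_0$ equal $G(\theta'')$ on an accepted component, and let it be complete on a rejected one.

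---

**Theorem 3.** Algorithm 1 is an efficient screening rule for $\mathcal G_k$. It is deterministic and runs in time $p^{O(k+1)}\operatorname{poly}(L,1/\lambda)$. On every accepted component, $\|\theta''-\hat\theta_C\|_2\le\epsilon$. If $G(\hat\theta_C)$ has treewidth at most $k$, then $C$ is accepted and $G(\theta'')\subseteq G(\hat\theta_C)$.

A rejection therefore certifies that the treewidth exceeds $k$. A component of treewidth at most $k$ has its graph recovered exactly once $\epsilon$ is below the smallest magnitude of its nonzero couplings.

## 4 Limits of Screening

The class $\mathcal G_k$ permits large blocks if they are disjoint from all others, and overlapping blocks if they are small. This restriction cannot be relaxed. Call a class *hereditary* if it is closed under relabeling and deleting nodes.

**Theorem 4.** Let $\mathcal G$ be a hereditary class of decomposable graphs.

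1. If $\mathcal G\subseteq\mathcal G_k$ for some $k$, then $\mathcal G$ has an efficient screening rule.
2. Otherwise, an efficient screening rule for $\mathcal G$ would compute every function in #P in polynomial time, and in particular P = NP.

The second part holds even if the rule is told which graph to test. The proof reduces to two cases: a clique with one pendant node, and a clique with one edge removed. Like Bresler et al. [2014] and Montanari [2015], we extract a partition function from an oracle for estimation. Here the oracle only answers a yes-or-no question about the support. The reduction uses moments with polynomially many bits, so it does not exclude coarse approximations or running times polynomial in $n$.

## 5 Generalization

Let the variables take values in arbitrary finite sets. Consider the exponential family with features $\psi_\alpha(x_{U_\alpha})$, where $|U_\alpha|\le d$ and $d\ge2$, and let $S$ be the vector of empirical feature means. The graph $G(\theta)$ now makes $U_\alpha$ a clique whenever $\theta_\alpha\ne0$. Define $\tilde A$ by (4), with $m=k+d$ and linear term $\sum_\alpha\theta_\alpha\mathbb E_\mu\psi_\alpha$.

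**Theorem 5.** Let $\Omega$ be any proper convex penalty, and let $G(\theta)$ have treewidth at most $k$. Then $\theta$ minimizes $A-\langle S,\cdot\rangle+\Omega$ if and only if it minimizes $\tilde A-\langle S,\cdot\rangle+\Omega$.

This covers Ising models with unpenalized unary potentials, Potts models with group penalties, and higher-order interactions.

## 6 Conclusion

Exact screening for the $\ell_1$-regularized Ising model extends from disjoint blocks to the classes $\mathcal G_k$. Unless P = NP, it extends to no other hereditary class of decomposable structures. Apart from the forest rule, our algorithm relies on the ellipsoid method, and we make no claim about its practical speed. It remains open whether $p^{O(k+1)}$ can be improved to $2^{O(k)}\operatorname{poly}(p)$.

# Supplement

## A Auxiliary Results and Proofs

### A.1 Optimality Conditions

We use the Gibbs variational principle
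$$A(\theta)=\max_Q\Big\{\sum_{i<j}\theta_{ij}\mathbb E_QX_iX_j+H(Q)\Big\},$$
where $Q$ ranges over distributions on $\{-1,1\}^p$. Taking $Q$ to be the empirical distribution gives
$$f(\theta)\ge\lambda\|\theta\|_1. \tag{7}$$

If $\|\theta\|_1\le r$, then $e^{-2r}\le2^p\mathrm P_\theta(x)\le e^{2r}$. Also
$$v^\top\nabla^2A(\theta)v=\min_c\mathbb E_\theta\Big(\sum_{i<j} v_{ij}X_iX_j-c\Big)^2,$$
which equals $\|v\|_2^2$ at $\theta=0$. Since $e^2<8$,
$$8^{-r}I\preceq\nabla^2A(\theta)\preceq8^rI\qquad\text{when }\|\theta\|_1\le r. \tag{8}$$
Hence $\hat\theta$ exists and is unique. It is characterized by the KKT conditions
$$S_{ij}-M_{ij}(\theta)=\lambda\operatorname{sign}\theta_{ij}\ \text{ if }\theta_{ij}\ne0,\qquad|S_{ij}-M_{ij}(\theta)|\le\lambda\ \text{ if }\theta_{ij}=0. \tag{9}$$
The condition for $ij$ says exactly that $\theta$ minimizes $f$ along coordinate $ij$.

We also record some properties of (4). Decomposing a unit flow into paths and cycles and dropping the cycles leaves a unit flow with entries in $[-1,1]$. Each new entry lies between zero and the old one. Since $Dh_\mu\ge0$, we may therefore impose $w\le1$ in (4).

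Conditional entropy is concave and continuous in the joint distribution, so $\tilde H$ is concave and continuous. Using only the arcs $(\emptyset,j)$ shows that $0\le\tilde H\le p\log2$. Both $A$ and $\tilde A$ are convex and 1-Lipschitz in $\|\cdot\|_1$. Finally, changing the signs of any set of variables maps $\mathbb L$ onto itself and preserves $h_\mu$.

### A.2 Three Lemmas

**Lemma 1.** $\tilde A(\theta)\ge A(\theta)$ for every $\theta$.

*Proof.* Let $\mu$ consist of the marginals of a distribution $Q$. As in the usual proof of Shearer's inequality, we expand entropies by the chain rule. Under $Q$, define the conditional mutual informations
$$\phi_j(B)=I(X_j;X_B\mid X_1,\dots,X_{j-1}).$$
Then $D\phi_j\ge0$, $\phi_j(\emptyset)=0$ and $\sum_j\phi_j(B)=I(X_V;X_B)=h_\mu(B)$. For $w\in\mathcal W$ with flows $g^j\le w$, equation (3) gives
$$\langle w,Dh_\mu\rangle=\sum_j\langle w,D\phi_j\rangle\ge\sum_j\langle g^j,D\phi_j\rangle=\sum_jH(X_j\mid X_1,\dots,X_{j-1})=H(Q).$$
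Thus $\tilde H(\mu)\ge H(Q)$, and the variational principle finishes the proof. $\square$

Lemma 1 and (7) show that $\tilde\theta$ exists.

**Lemma 2.** If $G(\theta)$ has treewidth at most $m-1$, then $\tilde A(\theta)=A(\theta)$.

*Proof.* Take a chordal supergraph whose cliques have at most $m$ nodes. Order its nodes $v_1,\dots,v_p$ so that the earlier neighbors $N_t$ of each $v_t$ form a clique. Put $B_t=N_t\cup\{v_t\}\in\mathcal F$. A clique with last node $v_s$ is contained in $B_s$. In particular, each nonempty $N_t$ lies in some $B_s$ with $s<t$.

Let $w$ be the indicator of the arcs $(N_t,v_t)$. Consider walks that go forward only along these arcs and backward along any arc. By induction, such a walk leads from $\emptyset$ to each $B_t$: descend from $B_s$ to $N_t$, then use $(N_t,v_t)$. It can then descend to $\{v_t\}$. Shorten this walk to a simple path. Its signed indicator is a unit flow to $v_t$ bounded above by $w$. Hence $w\in\mathcal W$.

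Given $\mu\in\mathbb L$, we apply the standard junction tree construction. Generate $X_{v_1},\dots,X_{v_p}$ in order, drawing $X_{v_t}$ from its conditional distribution given $X_{N_t}$ under $\mu_{B_t}$. Conditionals on null events are arbitrary. By induction and consistency, the resulting distribution $Q$ has marginal $\mu_{B_t}$ on every $B_t$. So $Q$ and $\mu$ have the same moments on the edges of $G(\theta)$, and
$$H(Q)=\sum_t(Dh_\mu)_{N_t,v_t}=\langle w,Dh_\mu\rangle\ge\tilde H(\mu).$$
The objective of $\mu$ in (4) is therefore at most $A(\theta)$. Lemma 1 gives the reverse inequality. $\square$

**Lemma 3.** Let $\theta$ be blockwise with respect to $\{V_1,V_2\}$. Let $\theta_l$ be its restriction to $V_l$, and let $\tilde A_l$ be the surrogate on $V_l$. Then $\tilde A(\theta)=\tilde A_1(\theta_1)+\tilde A_2(\theta_2)$. Moreover, for $i\in V_1$, $j\in V_2$ and real $t$,
$$\tilde A(\theta+te_{ij})\le\tilde A_1(\theta_1)+\tilde A_2(\theta_2)+\log\cosh t, \tag{10}$$
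where $e_{ij}$ is a coordinate vector.

*Proof.* Let $\mu$ attain $\tilde A(\theta+te_{ij})$. By concavity we may average $\mu$ with its image under $x\mapsto-x$, so we may assume that every single variable is uniform.

Let $\mu^1,\mu^2$ be the restrictions of $\mu$. Let $w^1,w^2$ attain $\tilde H_1(\mu^1)$ and $\tilde H_2(\mu^2)$, with flows $g^v$ for $v\in V_1$ and $v\in V_2$ respectively. Extend all these vectors by zero, and put
$$w=w^1+e_{(\{i\},j)}+(w^2-g^j).$$
All three summands are nonnegative. For $v\in V_1$ we have $g^v\le w$. For $v\in V_2$, the vector
$$g^i+e_{(\{i\},j)}-e_{(\{j\},i)}+g^v-g^j$$
is a unit flow to $v$ by (3), and it is at most $w$. Thus $w\in\mathcal W$. Since $\langle g^j,Dh_\mu\rangle=h_\mu(\{j\})=\log2$,
$$\tilde H(\mu)\le\tilde H_1(\mu^1)+\tilde H_2(\mu^2)+h_\mu(\{i,j\})-2\log2.$$
The variational principle on two variables gives $t\,\mathbb E_\mu X_iX_j+h_\mu(\{i,j\})\le\log(4\cosh t)$. This proves (10), and $t=0$ gives one half of the claimed equality.

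For the other half, take any pseudomarginals $\mu^1,\mu^2$ on the two parts and put $\mu_B=\mu^1_{B\cap V_1}\otimes\mu^2_{B\cap V_2}$. Project a vector $w$ on arcs to $V_l$ by
$$(\pi_lw)_{B,v}=\sum_{B':\,B'\cap V_l=B}w_{B',v}\qquad(v\in V_l).$$
Applying (3) to functions of $B'\cap V_l$ shows that $\pi_l$ maps unit flows to a node of $V_l$ to unit flows to that node. It therefore maps feasible capacities to feasible capacities. By independence, every $w\in\mathcal W$ satisfies
$$\langle w,Dh_\mu\rangle=\sum_{l=1}^2\langle\pi_lw,Dh_{\mu^l}\rangle\ge\tilde H_1(\mu^1)+\tilde H_2(\mu^2).$$
Maximizing over $\mu^1,\mu^2$ gives $\tilde A(\theta)\ge\tilde A_1(\theta_1)+\tilde A_2(\theta_2)$. $\square$

### A.3 Proof of Theorem 1

*Step 1: small treewidth.* Let $G(\theta)$ have treewidth at most $k$. If $\theta$ minimizes $f$, then Lemmas 1 and 2 give, for every $\theta'\ne\theta$,
$$\tilde f(\theta')\ge f(\theta')>f(\theta)=\tilde f(\theta).$$
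So $\theta$ is the unique minimizer of $\tilde f$.

Conversely, let $\theta$ minimize $\tilde f$. Adding an edge raises treewidth by at most one, and $k+1=m-1$. By Lemma 2, for every pair $ij$ and every $t$,
$$f(\theta+te_{ij})=\tilde f(\theta+te_{ij})\ge\tilde f(\theta)=f(\theta).$$
Thus (9) holds, and $\theta$ minimizes $f$.

*Step 2: $\tilde\theta$ is blockwise if and only if (2) holds.* By comparing each part with its complement, it suffices to treat two parts $V_1,V_2$.

Suppose that (2) holds. We use sign averaging, as in Vu [2018]. Let $\theta^\circ$ be $\tilde\theta$ with its cross entries set to zero. It is the average of $\tilde\theta$ and the image of $\tilde\theta$ under changing the signs of the variables in $V_2$. Hence $\tilde A(\theta^\circ)\le\tilde A(\tilde\theta)$. Each deleted term $\lambda|\tilde\theta_{ij}|-S_{ij}\tilde\theta_{ij}$ is nonnegative, so $\theta^\circ$ also minimizes $\tilde f$. Minimality of the norm forces $\tilde\theta=\theta^\circ$.

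Conversely, if $\tilde\theta$ is blockwise, then Lemma 3 gives, for each cross pair and every $t$,
$$0\le\tilde f(\tilde\theta+te_{ij})-\tilde f(\tilde\theta)\le\log\cosh t-tS_{ij}+\lambda|t|.$$
Dividing by $|t|$ and letting $t\to0$ from both sides yields $|S_{ij}|\le\lambda$.

*Step 3: general $G\in\mathcal G_k$.* Suppose that one of $\hat\theta,\tilde\theta$ is supported on $G$. By Step 2 and the theorem of Kuang et al., both are blockwise with respect to the components of $G$. On blockwise parameters $A$ is additive, and so is $\tilde A$ by Lemma 3. The restrictions of $\hat\theta$ and $\tilde\theta$ to a component therefore minimize that component's own $f$ and $\tilde f$.

A complete component imposes no further condition. On a component of treewidth at most $k$, Step 1 shows that the two restrictions are equal. $\square$

### A.4 Proof of Corollary 1

The divergence equals $A(\tilde\theta)-A(\hat\theta)-\langle M(\hat\theta),\tilde\theta-\hat\theta\rangle$. By (9), $S-M(\hat\theta)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\theta$. This gives the first inequality.

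Next, $f(\tilde\theta)\le\tilde f(\tilde\theta)\le\tilde f(\hat\theta)$, so $f(\tilde\theta)-f(\hat\theta)\le(\tilde A-A)(\hat\theta)$. The function $\tilde A-A$ is 2-Lipschitz in $\|\cdot\|_1$. By Lemma 2, it vanishes at the vector obtained from $\hat\theta$ by setting the entries outside $G$ to zero. $\square$

### A.5 Proof of Theorem 2

If $G(\theta)$ is a forest, the products $X_iX_j$ over its edges are independent with means $\tanh\theta_{ij}$. Hence $M_{ij}(\theta)$ is the product of these means along the path from $i$ to $j$, and it is zero between different trees.

Suppose that (6) holds. The parameter equal to $\operatorname{artanh}R$ on $T$ and zero elsewhere has moments $\Pi$. It satisfies (9), so it is $\hat\theta$.

Conversely, suppose that $G(\hat\theta)$ is a forest. On its edges, (9) gives $\tanh\hat\theta_{ij}=R_{ij}\ne0$. On a non-edge, (9) gives $|R_{ij}|\le|M_{ij}(\hat\theta)|$. The right side is zero between different trees. Within a tree it is a product of at least two edge weights in $(0,1)$, so it is strictly below every weight on the path. Thus $G(\hat\theta)$ is the unique maximum-weight spanning forest of the threshold graph. It equals $T$, and (9) implies (6). $\square$

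### A.6 An Example

Take a hub, $\ell\ge10$ leaves and $\ell$ samples. In sample $t$, leaf $t$ equals $-1$ and all other variables equal $1$. The hub–leaf moments are $a=1-2/\ell$, and the leaf–leaf moments are $1-4/\ell=a^2-4/\ell^2$.

For $\lambda\le1/2$, the threshold graph is complete and $T$ is the star. Condition (6) reads
$$|\lambda(2a-\lambda)-4/\ell^2|\le\lambda.$$
At $\lambda=2/\ell^2$, the left side is $\lambda(4/\ell+2/\ell^2)<\lambda$, so $G(\hat\theta)$ is the star.

At $\lambda=1/2$, the left side is $3/4-2/\ell-4/\ell^2>1/2$, so some leaf–leaf coupling is nonzero. By uniqueness, $\hat\theta$ is invariant under permutations of the leaves. The leaves therefore form a clique.

### A.7 Proof of Theorem 3

*Accuracy.* Fix a component $C$ and write $\hat\theta$ for $\hat\theta_C$. By (7) and Lemmas 1 and 2,
$$\lambda\|\theta'\|_1\le\tilde f(\theta')\le\tilde f(0)+\tfrac12=|C|\log2+\tfrac12\le|C|.$$
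Similarly $\lambda\|\hat\theta\|_1\le f(0)\le |C|$. So $\theta'$, $\theta''$ and $\hat\theta$ lie in the ball $\|\theta\|_1\le r$. By (8), on this ball $f$ is $\sigma$-strongly convex and $M$ is $\sigma^{-1}$-Lipschitz. Acceptance implies $\rho\le\sigma\epsilon$, and strong convexity then gives $\|\theta''-\hat\theta\|_2\le\rho/\sigma\le\epsilon$.

*Acceptance.* Suppose that $G(\hat\theta)$ has treewidth at most $k$. Then $\min\tilde f=f(\hat\theta)$, so $f(\theta')-f(\hat\theta)\le\sigma\delta^2/2$. Hence $\|\theta'-\hat\theta\|_2\le\delta$.

Every nonzero entry of $\theta''$ thus has the same sign as the corresponding entry of $\hat\theta$. This gives $G(\theta'')\subseteq G(\hat\theta)$ and $\partial\|\hat\theta\|_1\subseteq\partial\|\theta''\|_1$. By (9), $M(\theta'')-M(\hat\theta)\in\partial f(\theta'')$. Each entry of $\theta''-\hat\theta$ has magnitude at most $2\delta$, so
$$\rho\le\sigma^{-1}\cdot2|C|\delta=\sigma\epsilon/4.$$
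The component is accepted.

*Screening.* Condition 2 of Definition 2 follows from the accuracy bound and (2). For condition 1, let the full estimate be supported on $G\in\mathcal G_k$. Each $C$ is connected in the graph of the estimate, so it lies in one component of $G$. If that component is complete, it contains all edges of $G_0$ on $C$. Otherwise $G(\hat\theta_C)$ has treewidth at most $k$, and the acceptance argument applies.

*Running time.* We use the following result of Grötschel et al. [1988, Section 4.3]. Let a convex body have a known inscribed ball, a known outer radius and a weak membership oracle. Then linear functions can be weakly optimized over it in oracle-polynomial time.

Let $\psi$ be continuous and concave on an explicit rational polytope $P$ with known inscribed ball and outer radius. Suppose that $|\psi|\le b$, and that $\psi$ can be evaluated to any number of bits in polynomial time. Such evaluations give a weak membership oracle for the convex body
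$$\{(u,t):u\in P,\ -b-1\le t\le\psi(u)\}.$$
Apply the cited result, and contract the output slightly toward the center of the inscribed ball to make it feasible. This yields a point of $P$ that maximizes $\psi$ within $\eta$, in time polynomial in the description size and $\log(1/\eta)$.

We now evaluate the three layers of (4) and (5).

- The value $\tilde H(\mu)$ is that of a linear program with $0\le w\le1$. Rounding its costs within $\eta$, while keeping them nonnegative, changes the value by at most $\eta$ times the number of arcs.
- In the coordinates $\mathbb E_\mu\prod_{i\in U}X_i$, for nonempty $U\in\mathcal F$, the polytope $\mathbb L$ lies in the cube of radius $1$ about the origin and contains the cube of radius $1/|\mathcal F|$. So the preceding paragraph evaluates $\tilde A$.
- All minimizers of $\tilde f$ lie in the cube $\|\theta\|_\infty\le r$. Applying the same paragraph to $-\tilde f$ on this cube carries out step 3.

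The required number of bits is $O(r+\log(|C|/\epsilon))$.

In step 5, treewidth at most $k$ can be tested, and a decomposition found, in time $p^{O(k+1)}$ [Arnborg et al., 1987]. Each $M_{ij}(\theta'')$ is computed by the junction tree algorithm after adding $i$ to every bag. The required probabilities involve only sums, products and quotients of positive numbers, so polynomially many bits suffice. Finally, $\rho$ is the distance from $S-M(\theta'')$ to the box $\lambda\,\partial\|\theta''\|_1$. $\square$

## B Proof of Theorem 4

Part 1 follows from Theorem 3. For part 2, assume that $\mathcal G$ lies in no $\mathcal G_k$ and has an efficient screening rule. We use the rule to count the maximum cuts of a graph, which is #P-hard [Jerrum and Sinclair, 1993].

### B.1 Two Unavoidable Structures

For every $t$, some member of $\mathcal G$ has a non-complete component of treewidth at least $2t$. Being chordal, this component has a maximal clique $K$ with $|K|\ge2t$. By connectedness, some $u\notin K$ has a neighbor in $K$. By maximality, $u$ also has a non-neighbor in $K$.

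If $u$ has at least $t$ neighbors in $K$, then these, one non-neighbor and $u$ induce a clique with one edge removed. Otherwise $u$ has at least $t$ non-neighbors in $K$. These, one neighbor and $u$ induce a clique with a pendant node.

One alternative occurs for infinitely many $t$. By heredity, $\mathcal G$ contains all graphs of that type.

### B.2 Small Moments

Every rational $S$ with $\|S\|_1\le1$ comes from a dataset. Indeed, $2^{-p}(1+\sum_{i<j}S_{ij}x_ix_j)$ is a distribution with rational probabilities and moments $S$. Write $\hat\theta(S)$ for the estimate and $\hat M(S)=M(\hat\theta(S))$ for its moments.

**Lemma 4.** On at most $q$ nodes, if $\|S\|_2$ and $\|S'\|_2$ are below $1/(16q)$, then
$$\|\hat M(S)-\hat M(S')\|_2\le64\|S-S'\|_2.$$

*Proof.* If $\|\theta\|_1=1$, then $\|\theta\|_2\ge1/q$. By (8) and $M(0)=0$,
$$f(\theta)-f(0)\ge\|\theta\|_2^2/16-\|S\|_2\|\theta\|_2>0.$$
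By convexity $\|\hat\theta(S)\|_1<1$, and likewise for $S'$. Put $v=\hat\theta(S)-\hat\theta(S')$. Then (8), (9) and monotonicity of the subdifferential of $\|\cdot\|_1$ give
$$\|v\|_2^2/8\le\langle v,\hat M(S)-\hat M(S')\rangle\le\langle v,S-S'\rangle.$$
So $\|v\|_2\le8\|S-S'\|_2$, and the upper bound in (8) finishes the proof. $\square$

### B.3 Correlations as a Fixed Point

Let $\Gamma$ be a graph with at most $q$ nodes and edges in total, where $q\ge3$. Put $\lambda=1/(100q^2)$, and take a rational $s$ with $0<s\le\lambda/(1000q)$. Set
$$\beta=\operatorname{artanh}s\le2s,\qquad\kappa=\frac{s}{1+s^2}.$$
Subdivide each edge $ab$ by a new node $c$. Let $\theta^*$ equal $\beta$ on all the resulting pairs $ac,cb$, and zero elsewhere. Put $y^*_{ab}=M_{ab}(\theta^*)$ for each edge $ab$ of $\Gamma$.

Under $\theta^*$, the conditional mean of $X_c$ given all other variables is
$$\tanh(\beta(X_a+X_b))=\kappa(X_a+X_b).$$
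Hence $M_{ac}(\theta^*)=M_{cb}(\theta^*)=\kappa(1+y^*_{ab})$. Also $\|\theta^*\|_1\le4qs$, so (8) gives $\|M(\theta^*)\|_2\le32qs<\lambda/4$.

For $y\in[-1,1]^{E(\Gamma)}$, define $S(y)$ by
$$S_{ac}(y)=S_{cb}(y)=\lambda+\kappa(1+y_{ab}),$$
with all other entries zero. Then $\|S(y)\|_1\le3q\lambda=0.03/q$, so Lemma 4 applies. The parameter $\theta^*$ satisfies (9) for $S(y^*)$, so $\hat\theta(S(y^*))=\theta^*$. Lemma 4 now gives
$$\|\hat M(S(y))-M(\theta^*)\|_2\le64\sqrt2\,\kappa\|y-y^*\|_2\le\min\Big\{\frac{\|y-y^*\|_2}{2},\frac\lambda4\Big\}, \tag{11}$$
where we used $\|y-y^*\|_2\le2\sqrt q$.

Define $\Phi(y)_{ab}=\hat M_{ab}(S(y))$ for $ab\in E(\Gamma)$. By (11),
$$\|\Phi(y)-y^*\|_2\le\tfrac12\|y-y^*\|_2,\qquad|\Phi(y)_{ab}|<\lambda. \tag{12}$$
Since $S_{ab}(y)=0$, the second inequality and (9) imply $\hat\theta_{ab}(S(y))=0$.

### B.4 Evaluating $\Phi$ by Screening

Fix a rational $y$, an edge $ab$ of $\Gamma$ and a rational $\tau\in[-\lambda,\lambda]$. Write $S=S(y)$ and $\Delta=\tau-\Phi(y)_{ab}$, so that $|\Delta|\le2\lambda$. According to the alternative in B.1, we construct moments $S'$ and a graph $G\in\mathcal G$. Let $\bar\theta$ minimize the objective for $S'$ among parameters supported on $G$.

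*Missing edge.* Let $G$ be complete except for $ab$. Change only $S_{ab}$, to $S'_{ab}=\lambda+\tau$. Then $\bar\theta=\hat\theta(S)$, and
$$S'_{ab}-M_{ab}(\bar\theta)=\lambda+\Delta.$$

*Pendant node.* Let $G$ be complete on the old nodes, and add a node $u$ adjacent only to $a$. Keep the old moments, and set
$$S'_{ua}=\lambda+\tfrac12,\qquad S'_{ub}=\lambda+\tfrac\tau2,\qquad S'_{uj}=\tfrac12S_{aj}\quad(j\ne a,b).$$
On $G$, the new objective is the old one plus $\log(2\cosh t)-(\lambda+\frac12)t+\lambda|t|$, where $t=\theta_{ua}$. So $\bar\theta$ extends $\hat\theta(S)$ with $\tanh\bar\theta_{ua}=\frac12$, and $M_{uj}(\bar\theta)=\frac12\hat M_{aj}(S)$ for $j\neq a$. Condition (9) holds for every pair $uj$ with $j\ne b$, while
$$S'_{ub}-M_{ub}(\bar\theta)=\lambda+\Delta/2.$$

In both cases $\|S'\|_1\le1$, so $S'$ is a valid input. If $\Delta\le0$, then $\bar\theta$ satisfies all of (9), and $\hat\theta(S')$ is supported on $G$.

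If $\Delta\ge\eta>0$, then one condition in (9) fails by at least $\eta/2$. The second derivative of $A$ along a coordinate is at most one, so moving that coordinate lowers the objective by at least $\eta^2/8$. The objective is 3-Lipschitz in $\|\cdot\|_1$. Comparing $\bar\theta$ with the restriction of $\hat\theta(S')$ to $G$ gives
$$\eta^2/8\le f(\bar\theta)-f(\hat\theta(S'))\le3\sum_{ij\notin G}|\hat\theta_{ij}(S')|.$$
There are at most $q^2$ pairs, so some entry outside $G$ has magnitude at least $\eta^2/(24q^2)$.

Run the screening rule with $\epsilon=\eta^2/(25q^2)$. If $G_0\subseteq G$, then $\Phi(y)_{ab}>\tau-\eta$. Otherwise $\Phi(y)_{ab}<\tau$. Bisection on $\tau$ therefore computes $\Phi(y)$ to any number of bits in polynomial time, with output entries in $[-\lambda,\lambda]$.

Iterate this approximation of $\Phi$ from $y=0$. If each evaluation has Euclidean error at most $\eta'$, then by (12) the error after $t$ iterations is at most $2^{-t}\sqrt q+2\eta'$. So $y^*$ can be computed to any number of bits in polynomial time.

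### B.5 Counting Cuts

Let $Z_\Gamma(z)=\sum_xz^{\operatorname{cut}(x)}$, where $x$ ranges over sign assignments to the nodes of $\Gamma$. Summing out the subdivision nodes of $\mathrm P_{\theta^*}$ leaves a distribution proportional to $z^{\operatorname{cut}(x)}$, with
$$z=\frac1{\cosh2\beta}=\frac{1-s^2}{1+s^2}.$$
Consequently,
$$\frac{Z_{\Gamma-ab}(z)}{Z_\Gamma(z)}=\frac{1+y^*_{ab}}2+\frac{1-y^*_{ab}}{2z}\in[1,2].$$
Delete the edges one at a time, applying B.3 and B.4 to each graph with the same $q$ and $s$. The ratios telescope to $2^{|V(\Gamma)|}/Z_\Gamma(z)$. This gives $Z_\Gamma(z)$ to any number of bits in polynomial time.

The choices $s=j\lambda/(1000q^2)$, for $j=1,\dots,q$, give $q$ distinct rational values of $z$. The polynomial $Z_\Gamma$ has degree below $q$, and the inverse Vandermonde matrix of these values has polynomial bit length. Interpolation and rounding therefore recover its integer coefficients. The leading coefficient is twice the number of maximum cuts. $\square$

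## C Proof of Theorem 5

The proofs of Lemmas 1 and 2 do not use that the variables are binary. In Lemma 2, each $U_\alpha$ with $\theta_\alpha\ne0$ is a clique and lies in some $B_t$, so $\mathbb E_Q\psi_\alpha=\mathbb E_\mu\psi_\alpha$. Both lemmas thus remain valid.

Making one further set $U_\alpha$ a clique raises treewidth by at most $d-1$: add all but one of its nodes to every bag. Since $k+d-1=m-1$, we have $\tilde A=A$ on every coordinate line through $\theta$. The finite convex function $\tilde A$ therefore has $\nabla A(\theta)$ as its only subgradient at $\theta$. By the subdifferential sum rule, both optimality conditions read $S-\nabla A(\theta)\in\partial\Omega(\theta)$. $\square$
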